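# THE MINIMAX EXPONENT FOR THE MARGINAL DENSITY OF A PIECEWISE SMOOTH AUTOREGRESSION WITH NONVANISHING SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded, geometrically mixing, first order autoregression whose i.i.d. innovations have a bounded density with no assumed smoothness. Between finitely many unknown thresholds, the autoregression function has Hölder smoothness $r\ge1$ and slope bounded away from zero, and the marginal density has smoothness $s\ge r$. For classes with sufficiently large constants, the minimax mean integrated squared error for the marginal density is shown to be $n^{-1}+n^{-2s(3r+1)/\{(2s+1)(2r+1)\}}$, up to a logarithmic factor. When $s=r$, the exponent $2r/(2r+1)$ obtained by Truong and Patil for wavelet estimators thus improves to $8/9$ for $r=1$, and it reaches $1$ if and only if $r\ge(1+\sqrt3)/2$.

*Key words and phrases*: Convergence rate, density estimation, low rank matrix, minimax lower bound, threshold autoregression.

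## 1. Introduction

A nonlinear time series is often described by the Markov model

$$X_{i+1}=\mu(X_i)+Z_{i+1},\qquad i=0,\pm1,\ldots,\tag{1.1}$$

where $\mu$ is smooth except at a few thresholds; see Tong (1990). With this model as their motivation, Truong and Patil (2001) studied thresholded wavelet estimators for strongly mixing series. For a marginal density $f$ with $r$ piecewise derivatives, they obtained a mean integrated squared error (MISE) of order $n^{-2r/(2r+1)}$, the optimal rate for a random sample. But (1.1) produces a random sample only when $\mu$ is constant. This paper asks how far the rate can be improved when $\mu$ is nowhere flat.

Some improvement is to be expected, because $f$ is the convolution of the densities of $\mu(X_0)$ and $Z_1$. Root-$n$ estimation of such convolutions goes back to Frees (1994), and was developed for linear processes by Saavedra and Cao (1999) and Schick and Wefelmeyer (2007). Kim *et al.* (2015) and Truquet (2016) treated nonlinear autoregressions with a parametric mean and a smooth innovation density. The work closest to the present problem concerns the response density in nonparametric regression with independent data; see Støve and Tjøstheim (2012), Escanciano and Jacho-Chávez (2012) and Schick and Wefelmeyer (2013). The last paper obtains the root-$n$ rate when the regression function has a nowhere vanishing derivative and both it and the error density are smooth. These papers give sufficient conditions for a parametric rate. They do not determine what is possible under assumptions like those of Truong and Patil, which allow thresholds and impose smoothness on $\mu$ and $f$ but none on the innovations.

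We determine the minimax rate in that setting, up to a logarithmic factor. Suppose that the series is bounded and geometrically mixing, that the innovation density is bounded, and that the slope of $\mu$ is bounded away from zero. Let $\mu$ and $f$ have piecewise smoothness $r$ and $s$, with $1\le r\le s$. Then the rate is $n^{-1}+n^{-\gamma}$, where

$$\gamma=\frac{2s}{2s+1}\Big(1+\frac r{2r+1}\Big).\tag{1.2}$$

So the model always gives a polynomial gain over a random sample. However, no estimator is uniformly root-$n$ consistent when $2r(s-1)<1$.

The estimator behind the upper bound does not estimate the innovation density. It views the Fourier coefficients of $f$ as diagonal entries of matrices that are nearly of low rank. The lower bound comes from an innovation density carrying a fine comb. The comb transmits small ripples of $\mu$ to $f$, while a coarser perturbation of $\mu$ hides the position of its teeth.

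Section 2 constructs the estimator and Section 3 states the results. The least favourable example is described in Section 4. Section 5 and the Appendix contain the proofs.

## 2. Low rank based estimates

Subsection 2.1 fixes the model, and Subsection 2.2 gives the matrix inequality on which the method rests. A pilot estimator of $\mu$ is defined in Subsection 2.3, and the density estimator in Subsection 2.4. The construction uses only the two constants $N$ and $M$ of Section 3.

### 2.1 *Autoregression and strong mixing*

We observe $X_1,\ldots,X_n$ from a stationary solution of (1.1) with $|X_i|\le1$. The innovation $Z_{i+1}$ is independent of $\{X_j:j\le i\}$ and has mean zero and density $g$. The density of $X_0$ is $f$. The strong mixing coefficient $\alpha(u)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge u)$.

For $a>0$ and $k=\lceil a\rceil-1$, the Hölder norm of a function $F$ on an interval is

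$$|F|_a=\max_{j\le k}\sup|F^{(j)}|+\sup_{x\ne y}|F^{(k)}(x)-F^{(k)}(y)|/|x-y|^{a-k}.$$

We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|$ for the operator norm of a matrix. Put $e_t(x)=\exp(\sqrt{-1}\,tx)$ and $c_t=Ee_t(X_0)$, so that $f=(2\pi)^{-1}\sum_{t\in\mathbb Z}c_te_{-t}$ on $[-\pi,\pi]$.

### 2.2 *The diagonal of a low rank matrix*

For a complex $q\times q$ matrix $D$, let $D_A$ be the principal submatrix indexed by $A$, and define

$$\|D\|_*=\max_{A\ne\emptyset}|A|^{-1/2}\|D_A\|.$$

If $D$ has rank at most $R$, then

$$\sum_t|D(t,t)|^2\le R^2(1+\log q)\|D\|_*^2.\tag{2.1}$$

To see this, let $A$ index the $a$ diagonal entries of largest modulus. The sum of their moduli is at most the sum of the singular values of $D_A$, hence at most $Ra^{1/2}\|D\|_*$. The $a$-th largest modulus is therefore at most $Ra^{-1/2}\|D\|_*$. Squaring and summing over $a$ gives (2.1).

### 2.3 *Pilot regression estimators*

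Put $b=\lceil4M\log n\rceil+2$ and $m=\lfloor n/(3b)\rfloor$. Divide the pairs $(X_{jb-1},X_{jb})$, $1\le j\le3m$, into three samples of size $m$. A generic pair is written $(X,Y)$, and $Z=Y-\mu(X)$.

A *guess* consists of the following:

(a) integers $K$, $1/\Delta$ and $T$ in $\{1,\ldots,n\}$, the first of which determines a partition of $[-1,1]$ into cells of length $h=2/K$;

(b) at most $N$ cells, called exceptional;

(c) a piecewise affine function $\ell$, not necessarily continuous, with at most $3N$ knots, whose knots and coefficients lie in $n^{-1}\mathbb Z\cap[-n,n]$.

The number of guesses is bounded by a power of $n$ depending on $N$.

Fix a guess. The numbers $\eta=2^{-j}\in[\Delta,1]$ are called levels. An exceptional cell has level 1. For any other cell $I$, let $n_I$ be the number of $X$'s of the first sample in $I$, and give $I$ the largest level not exceeding $n_I/(mh)$, if there is one. Let $S_\eta$ be the union of the cells of level $\eta$, and $S_0$ the union of the cells with no level.

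The pilot $\tilde\mu$ equals $\ell$ on exceptional cells. On each other cell it is an affine least squares fit to the pairs of the first sample with $X$ in that cell.

### 2.4 *Density estimators*

Write $V=\tilde\mu(X)$ and $W=Y-V$. For each level $\eta$, split $\{-T,\ldots,T\}$ into as few blocks as possible, each consisting of at most $q_\eta=\lceil\eta^{1/2}/\Delta\rceil$ consecutive integers. For a block $B$, define

$$G_\eta(t,u)=E\{e_t(W)e_u(V)I(X\in S_\eta)\},\qquad t,u\in B,$$

where $\tilde\mu$ and $S_\eta$ are held fixed. Note that $G_\eta(t,t)=E\{e_t(Y)I(X\in S_\eta)\}$.

Let $\bar G_\eta$ be the corresponding average over the second sample. On each block, let $\hat G_\eta$ minimize $\|\bar G_\eta-D\|_*$ over matrices $D$ of rank at most $R=\lceil\log n\rceil$. (Minimizers are always chosen measurably.) Let $\bar c_t$ be the average of $e_t(Y)I(X\in S_0)$ over the second sample, and set

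$$\hat c_t=\bar c_t+\sum_\eta\hat G_\eta(t,t),\qquad|t|\le T.$$

The *candidate* associated with the guess is the real part of $(2\pi)^{-1}\sum_{|t|\le T}\hat c_te_{-t}$, truncated to take values in $[0,M]$ and set to zero outside $[-1,1]$.

Finally, $\hat f$ is a candidate $F$ that minimizes $\int F^2-2P_mF$, where $P_mF$ is the average of $F(X)$ over the third sample.

## 3. Main results

Let $1\le r\le s$ and $M\ge1$, and let $N\ge0$ be an integer. The first condition expresses piecewise smoothness. The thresholds are unknown and may be arbitrarily close together.

CONDITION 3.1. There is a partition of $[-1,1]$ into at most $N+1$ intervals, on the interior of each of which $|\mu|_r\le M$ and $|f|_s\le M$.

The next condition separates the model from random sampling.

CONDITION 3.2. On the interior of each of these intervals, $|\mu(x)-\mu(x')|\ge|x-x'|/M$.

The remaining two control the dependence.

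CONDITION 3.3. $g\le M$.

CONDITION 3.4. $\alpha(u)\le M\exp(-u/M)$ for $u\ge1$.

Let $\mathcal P=\mathcal P(r,s,N,M)$ be the class of series in Subsection 2.1 that satisfy Conditions 3.1–3.4. With $\gamma$ as in (1.2), put $\rho_n=n^{-1}+n^{-\gamma}$.

THEOREM 3.1. *Let $1\le r\le s$. There are positive constants $c$, $C$ and $n_0$, depending only on $r,s,N,M$, and a constant $M_0$, depending only on $r,s$, such that the following hold for $n\ge n_0$.*

(i) *The estimator $\hat f$ of Section 2, which does not depend on $r$ or $s$, satisfies*

$$\sup_{\mathcal P}E\int(\hat f-f)^2\le C(\log n)^{10}\rho_n.$$

(ii) *If $M\ge M_0$, then every estimator $\tilde f$ based on $X_1,\ldots,X_n$ satisfies*

$$\sup_{\mathcal P}P\Big\{\int(\tilde f-f)^2\ge c\rho_n\Big\}\ge c.$$

*This remains true when the supremum is restricted to series with no threshold and with one suitably chosen innovation density $g_n$, of total variation at most $M$.*

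*Consequently, for $M\ge M_0$ the minimax MISE over $\mathcal P$ is $n^{-\min(1,\gamma)+o(1)}$. It is $n^{-1+o(1)}$ if and only if $2r(s-1)\ge1$.*

The theorem is proved in Section 5.

*Remark* 1. (i) For $s=r$, Condition 3.1 is a uniform Hölder version of Conditions 3.1 and 3.4 of Truong and Patil (2001). Their Conditions 3.2, 3.3 and 3.6 hold throughout $\mathcal P$, and their positivity condition on $f$ is not needed. The exponent is then

$$\min\Big\{1,\ \frac{2r(3r+1)}{(2r+1)^2}\Big\},$$

which equals 1 exactly when $r\ge(1+\sqrt3)/2$. Up to logarithms, their rate $n^{-2/3}$ for $r=1$ can be improved on $\mathcal P$ to $n^{-8/9}$ and no further. Their rates for $r=2,3,\ldots$ can be improved to $n^{-1}$.

(ii) Condition 3.2 cannot be omitted. Without it $\mu=0$ is allowed, and the classical lower bound $n^{-2s/(2s+1)}$ for random samples applies.

(iii) Let $\delta_n=n^{-r/(2r+1)}$ be the usual accuracy of an estimator of $\mu$. Then $n^{-\gamma}=(n/\delta_n)^{-2s/(2s+1)}$. Until the parametric rate is reached, the series is thus worth about $n/\delta_n$ independent observations from an arbitrary density of smoothness $s$.

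(iv) The exponent does not depend on $N$. The insensitivity to discontinuities that Truong and Patil found for wavelet estimators therefore persists at the faster rate.

## 4. An example and some concluding remarks

We now construct the family used for Theorem 3.1(ii). A change of scale affects only constants, so we let the series take values in $[-100,100]$. The letters $K,h,\Delta$ are given new, analogous, meanings.

Put $\kappa=\lceil s\rceil+10$. Let $g_0$ be an even density supported on $[-50,50]$, positive and infinitely differentiable in the interior. Let it equal a constant $c_0$ on $[-40,40]$ and be proportional to $(50-|z|)^\kappa$ near the endpoints.

Suppose that $2r(s-1)<1$, so that $s<3/2$. Define

$$K=\lceil n^{1/(2r+1)}\rceil,\quad h=\frac1K,\quad\Delta=\frac h{4\lceil h^{1-r}\rceil},\quad L=\lceil(n\Delta^{2s})^{1/(2s+1)}\rceil,\quad w=\frac\Delta L.$$

Then $\Delta\asymp h^r$, the integer $L$ grows like a positive power of $n$, and

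$$nh\Delta^2\le1,\qquad nw^{2s}\le L,\qquad w^{2s}\asymp n^{-\gamma}.\tag{4.1}$$

Fix an integer $k\ge2$ such that $L^{k+1}h^2\ge1$ for large $n$. Let $\psi$ be the $k$-th derivative of a nonzero $C^\infty$ function supported in $(0,1/2)$. The innovation density is $g=g_0+g_1$, where

$$g_1(z)=\Delta\sum_{a=0}^{1/\Delta-1}\psi\Big(\frac{z-30-a\Delta}w\Big).$$

For large $n$, $g$ is a density with mean zero. Also $\|g_1\|_1\le Cw$ and $\|g_1'\|_1\le C$.

Call the intervals $[jh,(j+1)h]$, $0\le j<K$, *windows*. Let $\mathcal A$ be the set of the $1/(2\Delta)$ integers $a$ for which $[a\Delta,(a+1)\Delta]$ lies in the middle half of a window. Let $\chi$ be a $C^\infty$ function supported in $(0,1)$, with $|\chi'|\le1$, and equal to a constant $\chi_0>0$ on $[1/4,3/4]$. For $\xi\in[0,1]^K$ and $\theta\in\{0,1\}^L$, put

$$d_\xi(u)=\Delta\sum_{j=0}^{K-1}\xi_j\chi(Ku-j),\qquad b_\theta(u)=w^s\sum_{a\in\mathcal A}\sum_{l=0}^{L-1}\theta_l\,\psi\Big(\frac{u-a\Delta-lw}w\Big),$$

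and define

$$H(u)=u+d_\xi(u)+\epsilon b_\theta(u),\qquad\mu(x)=H^{-1}(x/10).\tag{4.2}$$

Here $\epsilon>0$ is a small constant. We have $|d_\xi|_r+|b_\theta|_r\le C$ and, for small $\epsilon$, $1/2\le H'\le3/2$. Hence $|\mu|_r\le C$ and $\mu'\ge1/15$. The map $H$ takes each window onto itself, and $\mu(x)=x/10$ outside $Q=[0,10]$.

Since $|\mu|\le10$ on the state space, the transition density satisfies

$$g(y-\mu(x))=c_0\qquad\text{for all }y\in Q,\ |x|\le100.\tag{4.3}$$

This is a Doeblin condition. The chain therefore has a unique stationary law, and from any starting point its total variation distance from that law after $u$ steps is at most $(1-10c_0)^u$. In particular, Condition 3.4 holds for large $M$.

The example may be understood as follows. The comb $g_1$ and the ripples $b_\theta$ have the same period $\Delta$, so each bit $\theta_l$ leaves a trace of height $w^s$ in $f$. If $\xi$ were known, the positions of the teeth would supply information of order $nw^{2s}$ about each bit. Two independent values of $\xi_j$ align the teeth with probability only of order $1/L$, and this reduces the information to $nw^{2s}/L\le1$. Subsection A.7 makes this precise.

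Some questions remain. The two bounds differ by a power of $\log n$, which we have not tried to minimize, and the case $s<r$ is not treated. The estimator $\hat f$ involves a combinatorial optimization, so it would be useful to know whether a computationally feasible method attains the same exponent.

## 5. Proof of Theorem 3.1

The argument is given here, and the statements (5.1)–(5.7) are proved in the Appendix. Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

*Proof of* (i). If $s>3/2$, Condition 3.1 implies the same condition for $(r,s)=(1,3/2)$ with a larger Hölder constant, and this pair has $\gamma=1$. We may therefore assume that $s\le3/2$.

The $3m$ pairs are nearly independent:

$$d_{TV}(\text{joint law of the pairs},\ \text{product of their laws})\le C/n.\tag{5.1}$$

As the loss of $\hat f$ is bounded, we may treat them as independent. We also have

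$$\sum_{|t|>T}|c_t|^2\le CT^{-2s}.\tag{5.2}$$

Consider the guess with

$$K=\lceil(m/\log n)^{1/(2r+1)}\rceil,\qquad1/\Delta=\lceil h^{-r}\rceil,\qquad T=\lceil(m/\Delta)^{1/(2s+1)}\rceil,$$

so that $mh\Delta^2\asymp\log n$ and $\Delta\ge m^{-1/2}$. Let its exceptional cells be those whose interior contains a division point of the partition in Condition 3.1. On each piece of such a cell, $\mu$ is within $C\Delta$ of an affine function with bounded coefficients. Rounding knots and coefficients, we choose $\ell$ so that $|\mu-\ell|\le C\Delta$ on the exceptional cells, outside a set $S_*\subset S_1$ of measure at most $C/n$.

With probability at least $1-C/n$, the first sample is such that, for every level $\eta$,

$$\int_{S_0}f\le C\Delta,\qquad f\le C\eta\ \text{ on }S_\eta,\qquad|\mu-\tilde\mu|\le C\Delta\eta^{-1/2}\ \text{ a.e. on }S_\eta\setminus S_*.\tag{5.3}$$

Condition on such a first sample. Then, for every level $\eta$ and each of its blocks $B$,

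$$E\sum_{t\in B}|\hat G_\eta(t,t)-G_\eta(t,t)|^2\le C\eta\,m^{-1}(\log n)^8.\tag{5.4}$$

Level $\eta$ has at most $C(1+T\Delta\eta^{-1/2})$ blocks. Its total expected squared error is thus at most $C\eta^{1/2}(1+T\Delta)m^{-1}(\log n)^8$. The variances of the $\bar c_t$ sum to at most $CT\Delta/m$. Since $\sum_\eta\eta^{1/4}\le C$, Minkowski's inequality gives

$$E\sum_{|t|\le T}|\hat c_t-c_t|^2\le C(1+T\Delta)m^{-1}(\log n)^8.$$

Let $F_*$ be the candidate for this guess. Taking real parts and truncating do not increase the error. By (5.2), Parseval's identity and $m\asymp n/\log n$,

$$E\|F_*-f\|_2^2\le C(\log n)^8\{m^{-1}+(\Delta/m)^{2s/(2s+1)}\}\le C(\log n)^{10}\rho_n.$$

Part (i) now follows from the selection inequality

$$E\|\hat f-f\|_2^2\le3E\|F_*-f\|_2^2+Cm^{-1}\log n.\tag{5.5}$$

*Proof of* (ii). We use the scale of Section 4. Suppose first that $\gamma\ge1$, which is equivalent to $2r(s-1)\ge1$. Take $g=g_0$, and compare $\mu(x)=x/10$ with $\mu(x)=x/10+n^{-1/2}$. Both series satisfy (4.3) and $|f|_s\le|g_0|_s$, so both belong to $\mathcal P$ for large $M$.

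The two marginal densities are translates of each other by $(10/9)n^{-1/2}$, so their squared $L^2$ distance is at least $c/n$. As $g_0^{1/2}$ is Lipschitz, the Hellinger affinity of the two transition densities is a constant, free of $x$, that is at least $1-C/n$. The affinity of the marginal densities tends to 1. The affinity of the two laws of $(X_1,\ldots,X_n)$ is therefore bounded away from zero, and Le Cam's two-point argument gives the assertion.

Suppose now that $\gamma<1$, and use the family (4.2). There are functions $\Gamma_0,\ldots,\Gamma_{L-1}$, free of $(\xi,\theta)$, with disjoint supports and $\|\Gamma_l\|_2^2\asymp1/L$, such that uniformly in $(\xi,\theta)$

$$|f|_s\le C,\qquad\|\Gamma_l\|_2^{-2}\int f\Gamma_l=10c_0\epsilon w^s\theta_l+O(w^2).\tag{5.6}$$

In particular, the family lies in $\mathcal P(r,s,0,M)$ for large $M$. Given $\tilde f$, let $\tilde\theta_l$ be the indicator that $\|\Gamma_l\|_2^{-2}\int\tilde f\Gamma_l>5c_0\epsilon w^s$. Since $w^2=o(w^s)$, Bessel's inequality yields

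$$\int(\tilde f-f)^2\ge c\epsilon^2w^{2s}\Lambda,\qquad\text{where }\Lambda=L^{-1}\sum_lI(\tilde\theta_l\ne\theta_l).$$

We next reduce the problem to independent data. Take $2n$ independent pairs $(X_j',Y_j')$, with $X_j'$ uniform on $Q$ and $Y_j'$ having conditional density $g(\cdot-\mu(X_j'))$. Build a path starting from $X_1'$ at time $1-n$, by the following rules.

1. From a state $X_j'$, propose $Y_j'$.
2. From a state $x\notin Q$, propose $x/10+Z$, with a fresh $Z$ of density $g$.
3. Accept a proposal outside $Q$. Replace a proposal in $Q$ by the first coordinate of the next unused pair.

By (4.3), a proposal that falls in $Q$ is uniform on $Q$ given the past. The path therefore has the transition law of (1.1). It uses at most $2n$ pairs up to time $n$, and its construction does not involve $(\xi,\theta)$. Its law at times $1,\ldots,n$ is within $(1-10c_0)^n$ of the stationary law in total variation. Thus, at the cost of $o(1)$ in $E\Lambda$, we may regard $\tilde\theta$ as a randomized function of the $2n$ pairs.

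Give $\xi$ and $\theta$ independent uniform priors. Let $\Pi_\theta$ be the law of the $2n$ pairs, averaged over $\xi$. If $\theta$ and $\theta'$ differ in one coordinate, then

$$\int\big(\sqrt{d\Pi_\theta}-\sqrt{d\Pi_{\theta'}}\big)^2\le C\epsilon^2+o(1),\tag{5.7}$$

where $C$ does not depend on $\epsilon$. Fix $\epsilon$ so small that $d_{TV}(\Pi_\theta,\Pi_{\theta'})\le1/2$. As in Assouad's lemma (Tsybakov (2009), Chapter 2), any test of a bit $\theta_l$ then has average error at least $1/4$.

For the stationary series it follows that $E\Lambda\ge1/5$ under the prior. Since $0\le\Lambda\le1$, we get $P(\Lambda\ge1/10)\ge1/10$. Together with (4.1), this proves (ii). The last assertion of the theorem follows from (i) and (ii). ∎

## Appendix

Subsections A.1–A.5 use the notation of the proof of part (i). Subsections A.6 and A.7 use that of Section 4.

### A.1 *Proof of* (5.1)

Let $P^u$ be the $u$-step transition kernel and $\pi$ the law of $X_0$. Put

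$$\beta(u)=\int\sup_B|P^u(x,B)-\pi(B)|\,f(x)dx.$$

By the Markov property and induction, the distance in (5.1) is at most $3m\beta(b-1)$.

For each $B$ we have $\int|P^u(y,B)-\pi(B)|f(y)dy\le2\alpha(u)$. The transition density is at most $M$, so for $\tau>0$,

$$|P^{u+1}(x,B)-\pi(B)|\le P^1(x,\{f<\tau\})+2M\alpha(u)/\tau.$$

Since $\pi\{f<\tau\}\le2\tau$, optimizing over $\tau$ gives $\beta(u+1)\le4\{M\alpha(u)\}^{1/2}$. Hence $\beta(b-1)\le4Mn^{-2}$, and (5.1) follows.

### A.2 *Proof of* (5.2)

By Condition 3.2, $\mu(X_0)$ has a density. Its convolution with the bounded function $g$ is continuous, so $f$ is continuous on the line. By Condition 3.1, $f$ is then Lipschitz.

For $0<\tau\le1$, the difference $f(x+\tau)-2f(x)+f(x-\tau)$ is $O(\tau^s)$, except on a set of measure $O(\tau)$, where it is $O(\tau)$. Its squared $L^2$ norm is $O(\tau^{2s}+\tau^3)=O(\tau^{2s})$, because $s\le3/2$. Parseval's identity gives $\sum_{1/\tau<|t|\le2/\tau}|c_t|^2\le C\tau^{2s}$. Now sum over $1/\tau=T,2T,4T,\ldots$.

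### A.3 *Proof of* (5.3)

Put $f_I=h^{-1}\int_If$. By Bernstein's inequality and $mh\Delta^2\asymp\log n$, with probability at least $1-C/n$,

$$|n_I/(mh)-f_I|\le f_I/2+C\Delta^2\qquad\text{for all cells }I.$$

On this event, $f_I\le C\Delta$ for the cells in $S_0$, which proves the first assertion. For a nonexceptional cell of level $\eta$, we have $\Delta/2\le f_I\le C\eta$.

On a nonexceptional cell, $f$ is within $Ch^s\le C\Delta$ of an affine function. The supremum of the modulus of an affine function on an interval is at most a constant times the average of that modulus. Therefore

$$\sup_If\le C(f_I+\Delta).\tag{A.1}$$

This proves the second assertion, which is trivial on exceptional cells.

Now take any nonexceptional cell with $f_I\ge\Delta/2$, and condition on a value $n_I\ge mh\Delta$. Note that $mh\Delta/\log n\to\infty$. By (A.1), the design points in $I$, rescaled to $[0,1]$, are independent with a density bounded by $C$. Their variance is thus at least $c$. By Hoeffding's inequality, their empirical variance is at least $c/2$, except with probability $n^{-3}$.

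In that case $\tilde\mu(x)$, for $x\in I$, is a linear combination of the responses with weights at most $C/n_I$ in modulus, and it reproduces affine functions. Its bias is therefore at most $Ch^r$. The innovations are centred, bounded by $M+1$, and independent of the design. Hoeffding's inequality at the two endpoints of $I$ bounds the stochastic part by $C(n_I^{-1}\log n)^{1/2}$, except with probability $n^{-3}$.

For a cell of level $\eta$ we have $n_I\ge mh\eta$, so the total error is at most $C\Delta\eta^{-1/2}$. A union bound over the cells, together with the choice of $\ell$, proves the third assertion.

### A.4 *Proof of* (5.4)

Drop the subscript $\eta$ from $G_\eta$, $\bar G_\eta$, $\hat G_\eta$ and $q_\eta$, and put $d=\mu(X)-\tilde\mu(X)$. By (5.3), $|d|\le C/q$ when $X\in S_\eta\setminus S_*$. Also $q/\eta\le2\Delta^{-3/2}\le2m^{3/4}$.

*Step* 1. *$G$ is nearly of low rank.* We use a Taylor expansion familiar from nonuniform fast Fourier transforms (Anderson and Dahleh (1996)). Since $W=Z+d$ and $Z$ is independent of $X$,

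$$G(t,u)=Ee_t(Z)\cdot E\{e_t(d)e_u(V)I(X\in S_\eta)\}.$$

Fix $t_0\in B$. Define $G^\circ$ by replacing $S_\eta$ with $S_\eta\setminus S_*$, and $e_t(d)$ with

$$e_{t_0}(d)\sum_{j<R}\{\sqrt{-1}\,(t-t_0)d\}^j/j!.$$

Each $j$ contributes a function of $t$ times a function of $u$, so $G^\circ$ has rank at most $R$. The Taylor remainder is at most $C^R/R!\le1/n$, and $S_*$ meets $S_\eta$ only when $\eta=1$. Hence

$$\max_{t,u}|G(t,u)-G^\circ(t,u)|\le C\eta/n,\qquad\|G-G^\circ\|_*^2\le Cq\eta^2/n^2\le C\eta/m.\tag{A.2}$$

*Step* 2. *A covariance bound.* Let $z$ be the vector with coordinates $e_t(W)I(X\in S_\eta)$, $t\in B$, followed by $e_{-u}(V)I(X\in S_\eta)$, $u\in B$. Then $G$ is an off-diagonal block of $\Sigma=Ezz^*$. We claim that

$$\|\Sigma\|\le C\eta.\tag{A.3}$$

Let $p$ be a trigonometric polynomial with at most $q$ consecutive frequencies and $\int_{-\pi}^\pi|p|^2=1$. It suffices to bound $E\{|p(W)|^2I(X\in S_\eta)\}$ and $E\{|p(V)|^2I(X\in S_\eta)\}$ by $C\eta$. The first bound holds because, given $X$, the density of $W$ is bounded and is supported on an interval of bounded length.

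For the second, divide the circle into $q$ equal arcs $J$. If $V\in J$ modulo $2\pi$ and $X\in S_\eta\setminus S_*$, then $\mu(X)$ lies in a bounded number of intervals of length $C/q$. By Condition 3.2 and (5.3),

$$P(V\in J,\ X\in S_\eta)\le C\eta/q+C\eta/n\le C\eta/q.$$

Shifting the frequencies does not change $|p|$, so we may assume $\int_{-\pi}^\pi|p'|^2\le q^2$. As in Gallagher (1967),

$$\sum_J\sup_J|p|^2\le\sum_J\Big(|J|^{-1}\int_J|p|^2+2\int_J|pp'|\Big)\le Cq.$$

This proves (A.3).

*Step* 3. *The empirical error.* Write $\|D\|_{(a)}=\max_{|A|\le a}\|D_A\|$. We use the following inequality of Rudelson and Vershynin ((2008), Section 3). If $m\le n$, if $z_1,\ldots,z_m\in\mathbb C^n$ are fixed vectors with entries of modulus at most 1, and if $\varepsilon_j$ are independent random signs, then

$$E\Big\|\sum_j\varepsilon_jz_jz_j^*\Big\|_{(a)}\le Ca^{1/2}(\log n)^2\Big\|\sum_jz_jz_j^*\Big\|_{(a)}^{1/2}.$$

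By Kahane's inequality, the root mean square of a norm of a Rademacher sum is at most a constant times its mean, so the same bound holds for the root mean square. For this inequality and for symmetrization, see Ledoux and Talagrand ((1991), Chapters 4 and 6).

Pad $z$ with zeros to length $n$. Let $\bar\Sigma$ be the average of $zz^*$ over the second sample, and put $x_a^2=E\|\bar\Sigma-\Sigma\|_{(2a)}^2$. Symmetrization, the preceding bound and (A.3) give

$$x_a^2\le Cam^{-1}(\log n)^4E\|\bar\Sigma\|_{(2a)}\le Cam^{-1}(\log n)^4(x_a+\eta).$$

For $a\le2q$ we have $am^{-1}(\log n)^4\le\eta$, so $x_a^2\le Ca\eta m^{-1}(\log n)^4$.

The matrix $(\bar G-G)_A$ is a block of a principal submatrix of $\bar\Sigma-\Sigma$ of order $2|A|$. Summing over the powers of two $a\le2q$, we obtain

$$E\|\bar G-G\|_*^2\le\sum_a2x_a^2/a\le C\eta m^{-1}(\log n)^5.\tag{A.4}$$

*Step* 4. *Conclusion.* By the definition of $\hat G$, we have $\|\hat G-G^\circ\|_*\le2\|\bar G-G^\circ\|_*$. The matrix $\hat G-G^\circ$ has rank at most $2R$. Applying (2.1) to it, and then (A.2) and (A.4), gives (5.4).

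### A.5 *Proof of* (5.5)

This is the usual hold-out argument. Condition on the first two samples, and write $PF=\int Ff$. The definition of $\hat f$ gives

$$\|\hat f-f\|_2^2\le\|F_*-f\|_2^2+2(P_m-P)(\hat f-F_*).$$

For a candidate $F$, the variable $(F-F_*)(X)$ is bounded by $M$ and has variance at most $M\|F-F_*\|_2^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ every candidate satisfies

$$(P_m-P)(F-F_*)\le\tfrac18\|F-F_*\|_2^2+C(x+\log n)/m.$$

On this event, $\|\hat f-f\|_2^2\le3\|F_*-f\|_2^2+C(x+\log n)/m$. Integration over $x$ gives (5.5).

### A.6 *Proof of* (5.6)

By (4.3), $f=c_0$ on $Q$. Put $f_1(u)=10f(10u)$. The density of $\mu(X_0)$ is

$$\nu(u)=10H'(u)f(10H(u))=f_1(u)+10c_0\{d_\xi'(u)+\epsilon b_\theta'(u)\}.$$

Since $f=g*\nu$, it follows that

$$f=F_0+g_1*f_1+10c_0\epsilon\,g_1*b_\theta',\qquad F_0=g_0*\nu+10c_0\,g_1*d_\xi'.\tag{A.5}$$

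The function $g_1$ is $w^k$ times the $k$-th derivative of a function of $L^1$ norm at most $Cw$. Hence, for $j\le2$,

$$\|(g_1*d_\xi')^{(j)}\|_\infty\le Cw^{k+1}\Delta h^{-k-1-j}\le CL^{-k-1}h^{-2}\le C.$$

Thus $|F_0|_2\le C$. Also $|g_1*f_1|_s\le Cw|f|_s$.

Let $\Psi=\psi*\psi'$. It is nonzero, supported in $(0,1)$, and orthogonal to affine functions. Direct calculation gives $g_1*b_\theta'=w^s\sum_l\theta_l\Gamma_l$, where

$$\Gamma_l(y)=\sum_j\omega_j\Psi\Big(\frac{y-30-j\Delta-lw}w\Big),$$

$$\omega_j=\Delta\cdot\#\{(a,a'):0\le a<1/\Delta,\ a'\in\mathcal A,\ a+a'=j\}.$$

The weights satisfy $0\le\omega_j\le1/2$ and $\sum\omega_j=1/(2\Delta)$, and at most $2/\Delta$ of them are nonzero. The bumps for different $(j,l)$ have disjoint supports. Therefore

$$\|\Gamma_l\|_1\asymp\|\Gamma_l\|_2^2\asymp1/L,\qquad|g_1*b_\theta'|_s\le C.$$

Now (A.5) gives $|f|_s\le C+Cw|f|_s$. As $|f|_s\le|g|_s<\infty$, we conclude that $|f|_s\le C$.

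It follows that $F_0+g_1*f_1$ is within $C(w^2+w^{1+s})\le Cw^2$ of an affine function on the support of each bump. Its integral against $\Gamma_l$ is thus $O(w^2/L)$. This proves (5.6).

### A.7 *Proof of* (5.7)

We compare the two mixtures window by window, as is done for other functionals by Birgé and Massart (1995) and Robins *et al.* (2009). Use $v=X'/10$, which is uniform on $[0,1]$, as the design variable. The window labels of the $2n$ observations have a law free of $(\xi,\theta)$. Given the labels, the data from different windows are independent under $\Pi_\theta$.

Fix a window, and let $m$ now denote the number of observations in it. Write $\xi$ for its scalar parameter. Let superscripts 0 and 1 refer to $\theta$ and $\theta'$, which differ in coordinate $l$. Write $u_\xi^i$ for the corresponding function $H^{-1}$, and put

$$p_\xi^i(v,y)=g(y-u_\xi^i(v)),\qquad\sigma_\xi=p_\xi^1-p_\xi^0.$$

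Integrals in $v$ are taken with respect to the uniform law on the window. The densities to be compared are $P^i=E_\xi(p_\xi^i)^{\otimes m}$.

*Step* 1. *Pointwise bounds.* We have $|u_\xi^i(v)-v|\le C_1\Delta$ and $|u_\xi^1-u_\xi^0|\le C\epsilon w^s$. The two maps $H$ agree outside the intervals $[a\Delta+lw,a\Delta+(l+1)w]$, $a\in\mathcal A$. Both map each such interval onto its translate by $\chi_0\Delta\xi$. So $u_\xi^1=u_\xi^0$ outside a set $\mathcal D_\xi$ of relative measure at most $1/L$, and

$$u_\xi^i(v)=v-\chi_0\Delta\xi+O(w)\qquad\text{on }\mathcal D_\xi.$$

Consequently $g_1$ contributes to $\sigma_\xi$ only when $v\in\mathcal D_\xi$ and $y-v$ belongs to

$$\mathcal T_\xi=[29,32]\cap\big(30-\chi_0\Delta\xi+\Delta\mathbb Z+[-Cw,Cw]\big).$$

This set has measure at most $C/L$. For uniform $\xi$, it contains any given point with probability at most $C/L$.

Put $\zeta=50-|y-v|$ and $\mathcal G=\{\zeta\ge2C_1\Delta\}$. Since $\Delta\le n^{-1/3}$, each $p_\xi^i$ has mass at most $C\Delta^{\kappa+1}\le Cn^{-4}$ outside $\mathcal G$. On $\mathcal G$, the form of $g_0$ and the bounds $|g_1|\le C\Delta$ and $|g_1'|\le CL$ give

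$$p_\xi^i\asymp\zeta^\kappa,\qquad|p_\xi^i-p_{\xi'}^j|\le C\Delta\zeta^{\kappa-1},\tag{A.6}$$

$$|\sigma_\xi|\le C\epsilon w^s\zeta^{\kappa-1}I(v\in\mathcal D_\xi)\{1+L\,I(y-v\in\mathcal T_\xi)\}.\tag{A.7}$$

*Step* 2. *Inner products.* Let $\xi,\xi',\xi''$ be independent and uniform on $[0,1]$, and define $\langle F_1,F_2\rangle=\int_{\mathcal G}F_1F_2/p_{\xi''}^0$. Expanding both arguments about $p_{\xi''}^0$ and using (A.6), we find

$$0\le\langle p_\xi^i,p_{\xi'}^j\rangle\le1+C\Delta^2.\tag{A.8}$$

Since $\sigma_\xi$ integrates to zero, $|\langle\sigma_\xi,p_{\xi''}^0\rangle|\le Cn^{-4}$. Hence, by (A.6) and (A.7), for large $n$,

$$|\langle\sigma_\xi,p_{\xi'}^j\rangle|\le Cn^{-4}+\langle|\sigma_\xi|,|p_{\xi'}^j-p_{\xi''}^0|\rangle\le C\epsilon\Delta w^s/L.\tag{A.9}$$

Finally, apply (A.7) to both $\sigma_\xi$ and $\sigma_{\xi'}$, put $z=y-v$, and integrate over $v$. By the independence of $\xi$ and $\xi'$,

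$$E|\langle\sigma_\xi,\sigma_{\xi'}\rangle|\le\frac{C\epsilon^2w^{2s}}L\int_{-50}^{50}\{1+L\,P(z\in\mathcal T_\xi)\}^2dz\le\frac{C\epsilon^2w^{2s}}L.\tag{A.10}$$

*Step* 3. *One window.* For $0\le a,a'\le1$, put $A(a,a')=\langle p_\xi^0+a\sigma_\xi,\ p_{\xi'}^0+a'\sigma_{\xi'}\rangle$. By Jensen's inequality, $1/P^0\le E_{\xi''}\{1/(p_{\xi''}^0)^{\otimes m}\}$ on $\mathcal G^m$. Thus

$$\int_{\mathcal G^m}\frac{(P^1-P^0)^2}{P^0}\le E\{A(1,1)^m-A(1,0)^m-A(0,1)^m+A(0,0)^m\}.$$

The expression in braces is the integral over $[0,1]^2$ of

$$mA^{m-1}\langle\sigma_\xi,\sigma_{\xi'}\rangle+m(m-1)A^{m-2}\,\partial_aA\,\partial_{a'}A.$$

Here $A$ is a convex combination of the inner products in (A.8), and each first derivative is a convex combination of inner products of the form (A.9). Using (A.10), and adding the mass outside $\mathcal G^m$, we obtain

$$\begin{aligned}\int\big(\sqrt{P^1}-\sqrt{P^0}\big)^2&\le C\epsilon^2e^{Cm\Delta^2}\Big(\frac{mw^{2s}}L+\frac{m^2\Delta^2w^{2s}}{L^2}\Big)+Cmn^{-4}\\&\le C\epsilon^2me^{C'm\Delta^2}\frac{w^{2s}}L+Cmn^{-4}.\end{aligned}$$

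*Step* 4. *All windows.* The count $m$ is binomial with parameters $2n$ and $h$. Since $nh\Delta^2\le1$, we have $E(me^{C'm\Delta^2})\le Cnh$. Squared Hellinger distance is subadditive over independent components. Averaging over the labels and summing over the $K=1/h$ windows therefore bounds the left side of (5.7) by $C\epsilon^2nw^{2s}/L+Cn^{-3}$. By (4.1), this proves (5.7).

## References

Anderson, C. and Dahleh, M. D. (1996). Rapid computation of the discrete Fourier transform, *SIAM J. Sci. Comput.*, **17**, 913–919.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Ann. Statist.*, **23**, 11–29.

Escanciano, J. C. and Jacho-Chávez, D. T. (2012). $\sqrt n$-uniformly consistent density estimation in nonparametric regression models, *J. Econometrics*, **167**, 305–316.

Frees, E. W. (1994). Estimating densities of functions of observations, *J. Amer. Statist. Assoc.*, **89**, 517–525.

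Gallagher, P. X. (1967). The large sieve, *Mathematika*, **14**, 14–20.

Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models, *Econometric Theory*, **31**, 1078–1101.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates, *Electron. J. Stat.*, **3**, 1305–1321.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.*, **61**, 1025–1045.

Saavedra, A. and Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process, *Stochastic Process. Appl.*, **80**, 129–155.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes, *Ann. Statist.*, **35**, 815–843.

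Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression, *Bernoulli*, **19**, 2250–2276.

Støve, B. and Tjøstheim, D. (2012). A convolution estimator for the density of nonlinear regression observations, *Scand. J. Statist.*, **39**, 282–304.

Tong, H. (1990). *Non-linear Time Series: A Dynamical System Approach*, Oxford University Press, New York.

Truong, Y. K. and Patil, P. N. (2001). Asymptotics for wavelet based estimates of piecewise smooth regression for stationary time series, *Ann. Inst. Statist. Math.*, **53**, 159–178.

Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models, arXiv:1610.09272.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
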